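# An Iterative Algorithm for Variational Inequalities with Unbounded Operators over Mixed Equilibrium Problems and Variational Inclusions

Claude

*Autonomous unpublished manuscript*

We study a variational inequality over the set $\Omega$ of common solutions of a mixed equilibrium problem and a variational inclusion in a real Hilbert space. Its operator is $A=A_1+A_2$, where $A_2$ is Lipschitz and strongly monotone, while $A_1$ is maximal monotone, possibly unbounded, and enters the algorithm through its resolvent. For linear $A_1$ and any positive parameters with $\alpha_n\to0$ and $\sum\alpha_n=\infty$, we prove that the algorithm converges strongly for all constraints with $\Omega\cap D(A)\ne\emptyset$ if and only if $A_1$ is sectorial. The limit then solves the variational inequality in the sense of forms, even when there is no classical solution. Convergence also holds for subdifferentials and for coercive monotone operators on a reflexive energy space. For an arbitrary maximal monotone $A_1$, we give a necessary and sufficient condition for convergence when the parameters are constant on sufficiently long blocks.

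## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed, and convex. The mixed equilibrium problem associated with $\Theta:C\times C\to\mathbb R$, $\varphi:C\to\mathbb R$, and $F:C\to H$ asks for $u\in C$ with

$$\Theta(u,y)+\varphi(y)-\varphi(u)+\langle Fu,y-u\rangle\ge0,\quad\forall y\in C. \tag{1.1}$$

We write EP for its solution set. The cases $F=0$ and $\varphi=0$ were treated in [1] and [2], respectively, and the case in which both vanish is the equilibrium problem of [3, 4].

Given $B:C\to H$ and $R:H\to2^H$, we write $I(B,R)$ for the set of $x\in C$ that solve the variational inclusion

$$0\in Bx+Rx. \tag{1.2}$$

Put $\Omega=\mathrm{EP}\cap I(B,R)$. We seek a solution of the variational inequality

$$x^*\in\Omega,\qquad\langle Ax^*,y-x^*\rangle\ge0,\quad\forall y\in\Omega. \tag{1.3}$$

For a strongly positive **bounded** linear operator $A$, Liou [5, Theorem 3.2] proved that the iteration

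$$x_{n+1}=P_C\big[(I-\alpha_nA)J_{R,\lambda}(I-\lambda B)S_r(I-rF)x_n\big] \tag{1.4}$$

converges strongly to the solution of (1.3), provided that $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\alpha_{n+1}/\alpha_n\to1$. The resolvents $S_r$ and $J_{R,\lambda}$ are recalled in Section 2. The hybrid steepest descent method of Yamada [6] allows $A$ to be nonlinear, Lipschitz, and strongly monotone. The technique of Maingé [7] makes the ratio condition unnecessary. Recent work gives complexity bounds [8], rates under error bounds [9], and thresholds for vanishing resolvent parameters [10]. In all of these variational inequalities, $A$ is Lipschitz.

Unbounded and set-valued operators have been handled by penalty schemes. The closest results that we know are those of Attouch et al. [11] and of Boţ and Csetnek [12]. They assume that (1.3) has a *classical* solution, which lies in the domain $D(A)$. They also impose a summability condition that links the parameters to the constraint. For differential operators, a classical solution can fail to exist in very simple cases; see Example 3.6. When $A$ is a subdifferential, one can work with function values instead [13, 14], but this is not possible for nonsymmetric operators.

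In this paper, we determine how far the boundedness of $A$ can be relaxed. We write $A=A_1+A_2$ and use $A_1$ through its resolvent, so that $A_1=0$ gives (1.4). There are three results.

- Theorem 3.2 gives strong convergence under $\alpha_n\to0$ and $\sum\alpha_n=\infty$ alone, for the *variational* operators $A_1$ of Definition 2.5. The set $\Omega$ only has to contain a point of finite energy.
- Theorem 3.4 characterizes the maximal monotone operators $A_1$ for which the algorithm converges whenever $\Omega\cap D(A)\neq\emptyset$. The condition is necessary for all parameters as above. Its sufficiency is proved for staircase parameters.
- Theorem 3.5 settles the linear case for all such parameters: the exact condition is sectoriality. Under an additional condition on the parameters, the resolvent iterates also converge in the energy norm.

The proof of Theorem 3.2 combines the idea of [7] with the compactness argument of the stationary penalty method [15]. Theorem 3.5 has a precedent in semigroup theory. Trotter's product formula holds for closed sectorial forms [16], and Matolcsi [17] proved a converse. Those results concern linear semigroups on a fixed time interval, and we do not use them.

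## 2. Preliminaries

The symbol $P_K$ denotes the metric projection onto a closed convex set $K$, and $\operatorname{gra}A$ denotes the graph of $A$. For a maximal monotone $R$ and $\lambda>0$, the resolvent $J_{R,\lambda}=(I+\lambda R)^{-1}$ is defined on $H$ and is firmly nonexpansive. A mapping $B$ is $\beta$-inverse strongly monotone if $\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2$ for all $x,y$ in its domain. Standard facts on monotone operators can be found in [18].

We always assume that $\varphi$ is convex and lower semicontinuous and that $\Theta$ has these properties:

(H1) $\Theta$ vanishes on the diagonal;

(H2) $\Theta(x,y)+\Theta(y,x)\le0$ on $C\times C$;

(H3) each function $\Theta(\cdot,y)$ is weakly upper semicontinuous;

(H4) each function $\Theta(x,\cdot)$ is convex and lower semicontinuous.

We also assume that $R$ is maximal monotone, that $F$ and $B$ are $\alpha$- and $\beta$-inverse strongly monotone, and that $0<r<2\alpha$ and $0<\lambda<2\beta$. Any such collection $(C,\Theta,\varphi,F,B,R,r,\lambda)$ is called *constraint data*.

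Applying [4, Lemma 2.12] to the bifunction $\Theta(x,y)+\varphi(y)-\varphi(x)$ gives the first lemma.

**Lemma 2.1** (see [3, 4]). *For every $x\in H$ there is exactly one point $z=S_rx\in C$ such that*

$$\Theta(z,y)+\varphi(y)-\varphi(z)+\frac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in C. \tag{2.1}$$

*The mapping $S_r$ is firmly nonexpansive.*

**Lemma 2.2.** *The mappings $T_1=S_r(I-rF)$ and $T_2=J_{R,\lambda}(I-\lambda B)$ are nonexpansive on $C$, with fixed point sets $\mathrm{EP}$ and $I(B,R)$. In particular, $\Omega$ is closed and convex. There is $\kappa_0\in(0,1/2]$ such that*

$$\|T_ix-q\|^2\le\|x-q\|^2-\kappa_0\|x-T_ix\|^2,\quad x\in C,\ q\in\Omega,\ i=1,2. \tag{2.2}$$

*If $x_j\in C$, $x_j-T_1x_j\to0$, and $T_1x_j-T_2T_1x_j\to0$, then every weak cluster point of $\{x_j\}$ lies in $\Omega$.*

*Proof.* The fixed point sets are read off from the definitions. For $x,y\in C$, firm nonexpansiveness of $S_r$ gives

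$$\begin{aligned}\|T_1x-T_1y\|^2\le{}&\|x-y\|^2-r(2\alpha-r)\|Fx-Fy\|^2\\&-\|(I-T_1)x-(I-T_1)y-r(Fx-Fy)\|^2,\end{aligned}$$

and the analogous inequality holds for $T_2$. Hence (2.2) holds with $2\kappa_0=\min\{1,(2\alpha-r)/r,(2\beta-\lambda)/\lambda\}$. The last assertion is the demiclosedness principle, applied to $T_1$ and to $T_2$. ∎

A *classical solution* for an operator $A$ on a set $K$ is a point $x\in K\cap D(A)$ for which some $\xi\in Ax$ satisfies $\langle\xi,y-x\rangle\ge0$ for all $y\in K$. The next lemma follows from Rockafellar's sum theorem.

**Lemma 2.3** (see [18]). *If $A$ is maximal monotone and strongly monotone, $K$ is closed and convex, and $D(A)\cap\operatorname{int}K\ne\emptyset$, then $A$ has a classical solution on $K$.*

For a Banach space $V$, we denote the pairing of $V^*$ and $V$ by $(\cdot,\cdot)$.

**Lemma 2.4** (see [19, Chapter II, Theorem 3.1]). *Let $V$ be reflexive, let $\mathcal B:V\to V^*$ be monotone and demicontinuous, and let $h$ be proper, convex, and lower semicontinuous on $V$. Suppose that, for some $q\in\operatorname{dom}h$,*

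$$\frac{(\mathcal Bz,z-q)+h(z)}{\|z\|_V}\to\infty\quad\text{as }\|z\|_V\to\infty.$$

*Then some $x\in\operatorname{dom}h$ satisfies $(\mathcal Bx,y-x)+h(y)-h(x)\ge0$ for all $y\in V$.*

**Definition 2.5.** Let $V$ be a reflexive Banach space continuously embedded in $H$, and let $g$ be proper, convex, and lower semicontinuous on $V$. Let $\mathcal A:V\to V^*$ be monotone and demicontinuous, and suppose that, for all $q\in V$ and $\varepsilon>0$,

$$\frac{(\mathcal Az,z-q)+\varepsilon\|z\|^2}{\|z\|_V}\to\infty\quad\text{as }\|z\|_V\to\infty. \tag{2.3}$$

The associated *variational operator* is defined for $z\in\operatorname{dom}g$ by

$$A_1z=\{\zeta\in H:\langle\zeta,y-z\rangle\le(\mathcal Az,y-z)+g(y)-g(z),\ \forall y\in V\}. \tag{2.4}$$

The function $g$ has a continuous affine minorant, and $(\mathcal Az,z-q)\ge(\mathcal Aq,z-q)$. Together with (2.3), this shows that for all $q\in V$ and $\varepsilon,m>0$ there is a constant $c$ with

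$$(\mathcal Az,z-q)+g(z)+\varepsilon\|z\|^2\ge m\|z\|_V-c,\quad\forall z\in V. \tag{2.5}$$

The operator $A_1$ is monotone. By (2.5) and Lemma 2.4, $I+A_1$ is onto, so $A_1$ is maximal monotone.

The choice $V=H$, $\mathcal A=0$ gives every subdifferential, including $A_1=0$. A nonsymmetric example is $\mathcal Az=-\Delta_pz+b\cdot\nabla z$ on $W_0^{1,p}$ of a bounded domain, with $H=L^2$, $p\ge2$, and $b$ constant.

**Definition 2.6.** For a single-valued linear maximal monotone operator $A_1$, put $\|x\|_V^2=\|x\|^2+\langle A_1x,x\rangle$ on $D(A_1)$. We call $A_1$ *sectorial* if there is $\omega$ such that

$$|\langle A_1x,y\rangle|\le\omega\|x\|_V\|y\|_V,\quad\forall x,y\in D(A_1). \tag{2.6}$$

In that case, the completion $V$ of $D(A_1)$ in this norm embeds in $H$, and $\langle A_1x,y\rangle$ extends to a bounded bilinear form $a$ on $V$; see [20, Theorem VI.1.27]. The operator $\mathcal Az=a(z,\cdot)$ satisfies (2.3). With $g=0$, formula (2.4) defines a monotone extension of $A_1$, which equals $A_1$ by maximality. Thus every sectorial operator is variational. Bounded monotone linear operators and nonnegative self-adjoint operators are sectorial.

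## 3. Main Results

From now on,

$$A=A_1+A_2,$$

where $A_1:H\to2^H$ is maximal monotone and $A_2:H\to H$ is $\mu$-strongly monotone and $\ell$-Lipschitz, with $\mu>0$. Then $A$ is maximal monotone and $\mu$-strongly monotone. Conversely, every such operator has this form, with $A_2=\mu I$.

The parameters $\alpha_n$ are positive and satisfy

(i) $\lim_{n\to\infty}\alpha_n=0$;

(ii) $\sum_{n=0}^\infty\alpha_n=\infty$.

**Algorithm 3.1.** Starting from any $x_0\in C$, set

$$\begin{gathered}u_n=S_r(x_n-rFx_n),\qquad y_n=J_{R,\lambda}(u_n-\lambda Bu_n),\\ w_n=(I+\alpha_nA_1)^{-1}(y_n-\alpha_nA_2y_n),\qquad x_{n+1}=P_Cw_n.\end{gathered} \tag{3.1}$$

When $A_1$ is variational, we understand (1.3) in the weak sense: $x^*\in\Omega\cap\operatorname{dom}g$ and

$$(\mathcal Ax^*,y-x^*)+\langle A_2x^*,y-x^*\rangle+g(y)-g(x^*)\ge0,\quad\forall y\in\Omega\cap V. \tag{3.2}$$

This problem has a solution exactly when $\Omega\cap\operatorname{dom}g\ne\emptyset$. To see that the condition suffices, use (2.5) and apply Lemma 2.4 with $\mathcal B=\mathcal A+A_2$ and with $h$ equal to $g$ plus the indicator function of $\Omega\cap V$. The solution is unique because $A_2$ is strongly monotone.

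**Theorem 3.2.** *Assume* (i), (ii)*, and one of the following:*

(a) *$A_1$ is variational, $\Omega\cap\operatorname{dom}g\ne\emptyset$, and $x^*$ is the solution of* (3.2)*;*

(b) *$A$ has a classical solution $x^*$ on $\Omega$.*

*Then $\{x_n\}$ and $\{w_n\}$ converge strongly to $x^*$.*

With $A_1=0$ and $A_2$ linear, this contains [5, Theorem 3.2].

*Proof.* We proceed in four steps:

(1) an inequality for one step of (3.1);

(2) two properties of $x^*$;

(3) a descent estimate away from $x^*$;

(4) convergence.

*Proof of (1).* Put

$$\xi_n=\frac{y_n-w_n}{\alpha_n}-A_2y_n+A_2w_n,\qquad d_n=\|x_n-u_n\|+\|u_n-y_n\|+\|y_n-w_n\|.$$

Then $\xi_n\in Aw_n$. For $q\in\Omega$,

$$\begin{aligned}\|w_n-q\|^2&=\|y_n-q\|^2-\|y_n-w_n\|^2-2\langle y_n-w_n,w_n-q\rangle\\&\le\|y_n-q\|^2-\|y_n-w_n\|^2-2\alpha_n\langle\xi_n,w_n-q\rangle+2\ell\alpha_n\|y_n-w_n\|\|w_n-q\|\\&\le\|y_n-q\|^2-\tfrac12\|y_n-w_n\|^2-2\alpha_n\langle\xi_n,w_n-q\rangle+2\ell^2\alpha_n^2\|w_n-q\|^2.\end{aligned}$$

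Apply (2.2) twice and set $\kappa=\kappa_0/3$. This gives

$$\|w_n-q\|^2+\kappa d_n^2+2\alpha_n\langle\xi_n,w_n-q\rangle\le\|x_n-q\|^2+2\ell^2\alpha_n^2\|w_n-q\|^2. \tag{3.3}$$

Also $\|x_{n+1}-q\|\le\|w_n-q\|$. This step uses neither (a) nor (b), and it holds for any starting point in $C$ and any positive parameter.

*Proof of (2).* We show that there is a constant $c$ with

$$\langle\zeta,z-x^*\rangle\ge\frac\mu2\|z-x^*\|^2-c,\quad\forall(z,\zeta)\in\operatorname{gra}A. \tag{3.4}$$

We also prove the following property.

(S) If $(z_j,\zeta_j)\in\operatorname{gra}A$, every weak cluster point of $\{z_j\}$ lies in $\Omega$, and $\limsup_j\langle\zeta_j,z_j-x^*\rangle\le0$, then $z_j\to x^*$.

In case (b), let $\xi\in Ax^*$ be the vector in the definition of a classical solution. Then

$$\langle\zeta,z-x^*\rangle\ge\mu\|z-x^*\|^2+\langle\xi,z-x^*\rangle,$$

which gives (3.4). Hence a sequence as in (S) is bounded, so $\liminf_j\langle\xi,z_j-x^*\rangle\ge0$, and (S) follows.

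In case (a), definition (2.4) gives

$$\langle\zeta,z-x^*\rangle\ge(\mathcal Az,z-x^*)+g(z)-g(x^*)+\langle A_2z,z-x^*\rangle. \tag{3.5}$$

Use the strong monotonicity of $A_2$ and (2.5) with $\varepsilon=\mu/8$ and $m=1$. We obtain

$$\langle\zeta,z-x^*\rangle\ge\|z\|_V+\frac\mu2\|z-x^*\|^2-c.$$

This proves (3.4). It also shows that a sequence as in (S) is bounded in $V$. Its weak cluster points in $V$ are weak cluster points in $H$, so they lie in $\Omega\cap V$.

By (3.5) and monotonicity,

$$\langle\zeta_j,z_j-x^*\rangle\ge\mu\|z_j-x^*\|^2+\Lambda(z_j),$$

where $\Lambda(y)$ denotes the left side of (3.2). The function $\Lambda$ is weakly lower semicontinuous on $V$ and nonnegative on $\Omega\cap V$. Since $V$ is reflexive, $\liminf_j\Lambda(z_j)\ge0$. This proves (S).

*Proof of (3).* Put $E_n=\|w_n-x^*\|^2$ and $h_n=\langle\xi_n,w_n-x^*\rangle-\ell^2\alpha_nE_n$. By (3.3),

$$E_n+\kappa d_n^2+2\alpha_nh_n\le E_{n-1},\quad n\ge1. \tag{3.6}$$

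By (3.4) and (i), we have $h_n\ge\mu E_n/4-c$ for large $n$. We claim that for every $\varepsilon>0$ there are $\delta>0$ and $N\geq1$ such that

$$n\ge N,\ E_n\ge\varepsilon\quad\Longrightarrow\quad E_n\le E_{n-1}-\delta\alpha_n. \tag{3.7}$$

If not, (3.6) yields a subsequence along which $E_n\ge\varepsilon$ and

$$\frac{\kappa d_n^2}{\alpha_n}+2h_n\le o(1).$$

Along this subsequence, $E_n$ is bounded and $d_n^2=O(\alpha_n)$. By Lemma 2.2, the weak cluster points of the corresponding $w_n$ lie in $\Omega$. Moreover, $\limsup\langle\xi_n,w_n-x^*\rangle\le0$ along it. Property (S) gives $E_n\to0$ along the subsequence, a contradiction.

*Proof of (4).* By (3.7) and (ii), there is $n\ge N$ with $E_n<\varepsilon$. By (3.7) again, this inequality persists for all later indices. Hence $w_n\to x^*$, and so $x_{n+1}=P_Cw_n\to x^*$. ∎

We now ask for which operators $A$ the algorithm converges for all constraints.

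**Definition 3.3.** A sequence $\{a_j\}_{j\ge1}$ is *ascending* for $A$ if there are $\zeta_j\in Aa_j$ and $q\in D(A)$ such that

$$\langle\zeta_j,a_k-a_j\rangle\ge0\quad(k>j),\qquad\langle\zeta_j,q-a_j\rangle\ge0\quad(j\ge1). \tag{3.8}$$

The parameters form a *staircase* if there are indices $0=n_0<n_1<\cdots$ and positive numbers $\sigma_j\to0$ such that

$$\alpha_n=\sigma_j\quad(n_j\le n<n_{j+1}),\qquad\tau:=\inf_j\sigma_j(n_{j+1}-n_j)>0.$$

Every staircase satisfies (i) and (ii). An example is $\alpha_n=2^{-j}$ for $2^j\le n+1<2^{j+1}$.

**Theorem 3.4.** (a) *Suppose that every ascending sequence for $A$ converges strongly. If $\Omega\cap D(A)\ne\emptyset$ and the parameters form a staircase, then $\{x_n\}$ converges strongly to a point $x^*\in\Omega$. This point depends only on $A$ and $\Omega$, and it satisfies the Minty form of* (1.3)*:*

$$\langle\zeta,y-x^*\rangle\ge0,\quad\forall y\in\Omega\cap D(A),\ \zeta\in Ay. \tag{3.9}$$

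(b) *Let $\{a_j\}$ be any ascending sequence for $A$, let $\{\alpha_n\}$ satisfy* (i) *and* (ii)*, and let $x_0\in H$. Then there are constraint data with $C=H$ and $\Omega\cap D(A)\ne\emptyset$, and indices $N_1<N_2<\cdots$, such that $\|x_{N_j}-a_j\|\to0$.*

*Consequently, for any fixed staircase, Algorithm 3.1 converges strongly for all constraint data with $\Omega\cap D(A)\ne\emptyset$ and all starting points if and only if every ascending sequence for $A$ converges strongly.*

*Proof.* Fix $q_0\in\Omega\cap D(A)$ for part (a). Call a sequence $(v_j,\xi_j)\in\operatorname{gra}A$ *approximating* if $\{v_j\}$ is bounded, its weak cluster points lie in $\Omega$, and

$$\limsup_{j\to\infty}\ \sup_{q\in\Omega_0}\langle\xi_j,v_j-q\rangle\le0\quad\text{for every nonempty bounded }\Omega_0\subset\Omega. \tag{3.10}$$

There are four steps, of which the first three prove (a):

(1) all approximating sequences converge to one point $x^*$;

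(2) the fixed points of the individual steps converge to $x^*$;

(3) $x_n\to x^*$;

(4) the construction for (b).

*Proof of (1).* Suppose that an approximating sequence $\{v_j\}$ is not Cauchy. Let $\Omega_0$ consist of $q_0$ and the weak cluster points of $\{v_j\}$. By (3.10), there are positive numbers $\delta_i\to0$ such that $\langle\xi_i,q-v_i\rangle\ge-\delta_i$ for all $q\in\Omega_0$. For each fixed $i$, it follows that

$$\liminf_{j\to\infty}\langle\xi_i,v_j-v_i\rangle\ge-\delta_i.$$

Since the sequence is not Cauchy, there is $\varepsilon>0$ such that $\limsup_j\|v_j-x\|>\varepsilon$ for every $x\in H$. We may therefore choose a subsequence inductively and relabel it so that

$$\|v_{j+1}-v_j\|\ge\varepsilon,\qquad\langle\xi_i,v_j-v_i\rangle>-2\delta_i\quad(i\le j). \tag{3.11}$$

Set

$$K_j=\{y\in H:\langle\xi_i,y-v_i\rangle\ge-2\delta_i\ \text{for all }i\le j\}.$$

These sets decrease, they contain $q_0$, and $v_j\in D(A)\cap\operatorname{int}K_j$. By Lemma 2.3, $A$ has a classical solution $a_j$ on $K_j$, with associated vector $\zeta_j\in Aa_j$. Since $q_0\in K_j$ and $a_k\in K_j$ for $k>j$, the sequence $\{a_j\}$ is ascending. Hence it converges.

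On the other hand, $v_j$ and $a_j$ both lie in $K_j$, so

$$\mu\|a_j-v_j\|^2\le\langle\zeta_j,a_j-v_j\rangle+\langle\xi_j,v_j-a_j\rangle\le2\delta_j.$$

Thus $\{v_j\}$ converges too, which contradicts (3.11).

Interlacing two approximating sequences gives a third one. Therefore they all have the same limit $x^*\in\Omega$, which depends only on $A$ and $\Omega$. For $y\in\Omega\cap D(A)$ and $\zeta\in Ay$, monotonicity gives $\langle\zeta,y-v_j\rangle\ge\langle\xi_j,y-v_j\rangle$. Together with (3.10), this proves (3.9). The existence of an approximating sequence is shown in the next step.

*Proof of (2).* For $0<\sigma\le\mu/\ell^2$, the mapping

$$\Phi_\sigma=P_C(I+\sigma A_1)^{-1}(I-\sigma A_2)T_2T_1:C\to C$$

is Lipschitz with constant $(1-2\mu\sigma+\ell^2\sigma^2)^{1/2}\le1-\mu\sigma/2$. For large $j$, let $p_j$ be the fixed point of $\Phi_{\sigma_j}$.

Perform one step of (3.1) from $p_j$ with parameter $\sigma_j$. Denote the resulting values of $w_n,\xi_n,d_n$ by $v_j,\xi_j,d_j$. Then $p_j=P_Cv_j$, so $\|p_j-q\|\le\|v_j-q\|$ for $q\in\Omega$. Hence (3.3) gives

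$$\kappa d_j^2+2\sigma_j\langle\xi_j,v_j-q\rangle\le2\ell^2\sigma_j^2\|v_j-q\|^2,\quad\forall q\in\Omega. \tag{3.12}$$

Since $q_0\in D(A)$, strong monotonicity gives $\langle\xi_j,v_j-q_0\rangle\ge\frac\mu2\|v_j-q_0\|^2-c$ for a constant $c$. Taking $q=q_0$ in (3.12), we find that $\{v_j\}$ is bounded and $d_j\to0$.

By Lemma 2.2 and (3.12), the sequence $(v_j,\xi_j)$ is approximating. Thus $v_j\to x^*$, and $p_j=P_Cv_j\to x^*$.

*Proof of (3).* Put $b_j=\|x_{n_j}-x^*\|$, $\varepsilon_j=\|p_j-x^*\|$, and $\theta=e^{-\mu\tau/2}<1$. On the $j$th block, the algorithm iterates $\Phi_{\sigma_j}$. Hence, for large $j$,

$$b_{j+1}\le\theta(b_j+\varepsilon_j)+\varepsilon_j,\qquad\|x_n-x^*\|\le b_j+2\varepsilon_j\quad(n_j\le n\le n_{j+1}).$$

Since $\varepsilon_j\to0$, we get $b_j\to0$ and $x_n\to x^*$.

*Proof of (4).* Let $\zeta_j$ and $q$ be as in (3.8), and put

$$H_i=\{y\in H:\langle\zeta_i,y-a_i\rangle\ge0\}.$$

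Take $C=H$ and $r=\lambda=1$, and let $\Theta$, $\varphi$, $F$, and $R$ vanish. For numbers $0<\varepsilon_i\le2^{-i}$, to be chosen below, define

$$B_j=\sum_{i=1}^j\varepsilon_i(I-P_{H_i}),\qquad B=\sum_{i=1}^\infty\varepsilon_i(I-P_{H_i}). \tag{3.13}$$

The series converges because $q\in H_i$, so that $\|x-P_{H_i}x\|\le\|x-q\|$. Each $I-P_{H_i}$ is $1$-inverse strongly monotone and $\sum\varepsilon_i\le1$. Hence $B_j$ and $B$ are $1$-inverse strongly monotone.

We have $\langle x-P_{H_i}x,x-q\rangle\ge\operatorname{dist}(x,H_i)^2$. Therefore the zero sets of $B_j$ and $B$ are $\bigcap_{i\le j}H_i$ and $\bigcap_iH_i$, respectively. In particular, the set $\Omega$ corresponding to $B$ contains $q\in D(A)$.

Let $x_n^{(j)}$ be the iterates obtained from $x_0$ with $B_j$. By (3.8), $a_j$ is a classical solution for $A$ on $\bigcap_{i\le j}H_i$. Thus Theorem 3.2(b) gives $x_n^{(j)}\to a_j$ as $n\to\infty$, whatever the positive weights are.

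We choose $\varepsilon_j$ and $N_j$ inductively so that

$$\|x_{N_i}^{(j)}-a_i\|<\frac1i,\quad1\le i\le j. \tag{3.14}$$

Start with $\varepsilon_1=1/2$ and $N_1$ large. Suppose that (3.14) holds for $j$. For fixed $n$, the point $x_n^{(j+1)}$ tends to $x_n^{(j)}$ as $\varepsilon_{j+1}\to0$. So a sufficiently small $\varepsilon_{j+1}$ preserves the $j$ strict inequalities. A sufficiently large $N_{j+1}>N_j$ then gives the remaining one.

Finally, $B_j\to B$ pointwise and all these mappings are nonexpansive. By induction on $n$, the point $x_n^{(j)}$ converges, as $j\to\infty$, to the iterate $x_n$ obtained with $B$. Hence $\|x_{N_i}-a_i\|\le1/i$ for every $i$. ∎

For linear operators, the criterion takes a familiar form and the restriction to staircases disappears.

**Theorem 3.5.** *Let $A_1$ be single-valued, linear, and maximal monotone, and fix any parameters satisfying* (i) *and* (ii)*. The following statements are equivalent:*

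(a) *$A_1$ is sectorial;*

(b) *$\{x_n\}$ converges strongly for all constraint data with $\Omega\cap D(A)\ne\emptyset$ and all $x_0\in C$;*

(c) *$\{x_n\}$ converges weakly for all such data and all $x_0\in C$.*

*If $A_1$ is sectorial, with form $a$ on $V$, it suffices that $\Omega\cap V\ne\emptyset$. The strong limit is then the unique $x^*\in\Omega\cap V$ with*

$$a(x^*,y-x^*)+\langle A_2x^*,y-x^*\rangle\ge0,\quad\forall y\in\Omega\cap V. \tag{3.15}$$

*If, in addition,*

$$\gamma:=\limsup_{n\to\infty}\left|\frac1{\alpha_n}-\frac1{\alpha_{n-1}}\right|<\mu, \tag{3.16}$$

*then $\|w_n-x^*\|_V\to0$.*

Condition (3.16) holds for $\alpha_n=(n+1)^{-s}$ with $0<s<1$, and for $\alpha_n=c/(n+1)$ with $c\mu>1$.

*Proof.* Sectorial operators are variational. So Theorem 3.2(a) gives the implication from (a) to (b) and the assertion about (3.15). Clearly (b) implies (c). Two steps remain:

(1) if (a) fails, then (c) fails;

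(2) convergence in $V$.

*Proof of (1).* By Theorem 3.4(b), it is enough to construct an ascending sequence with two distinct strong cluster points.

Write $D=D(A_1)$, with the norm $\|\cdot\|_V$ of Definition 2.6. The Cauchy–Schwarz inequality for the symmetric part of $A_1$ gives

$$|\langle A_1x,y\rangle+\langle A_1y,x\rangle|\le2\|x\|_V\|y\|_V,\quad x,y\in D.$$

Hence, for fixed $p\in D$, the function $z\mapsto\langle Az,p\rangle$ is continuous on $(D,\|\cdot\|_V)$. So is the function $z\mapsto\langle Az,z\rangle$.

By strong monotonicity, a large multiple $p$ of any nonzero vector of $D$ satisfies $\langle A(tp),p\rangle>0$ for $t=1,2$. By continuity, there are $\eta\in(0,1]$ and $m>0$ such that

$$\langle Az,3p-z\rangle\ge0,\qquad|\langle Az,p\rangle|\le m,\qquad\|A_2z\|\le m \tag{3.17}$$

whenever $z\in D$ and $\|z-tp\|_V\le\eta$ for some $t\in\{1,2\}$.

Since (2.6) fails, for every $\eta_j>0$ there are $e_j,f_j\in D$ with

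$$\|e_j\|_V\le\eta_j,\qquad\|f_j\|_V\le\eta_j,\qquad\langle A_1e_j,f_j\rangle=m+3. \tag{3.18}$$

Let $t_j=1$ for odd $j$ and $t_j=2$ for even $j$, and define

$$b_j=t_jp+f_1+\cdots+f_{j-1},\qquad a_j=b_j+e_j.$$

We make the choices inductively. At stage $j$, the vectors $b_j$ and $a_1,\dots,a_{j-1}$ are known, and we take $\eta_j$ so small that

$$\eta_j\le2^{-j}\eta,\qquad2\eta_j(\|A_1b_j\|+m)\le1,\qquad\eta_j\|Aa_i\|\le2^{-j}\quad(i<j). \tag{3.19}$$

Then $\|a_j-t_jp\|_V\le\eta$, so (3.17) applies to $a_j$. This gives the second inequality in (3.8), with $q=3p\in D(A)$.

For $k>j$, decompose

$$a_k-a_j=(t_k-t_j)p+(f_j-e_j)+(f_{j+1}+\cdots+f_{k-1}+e_k),$$

and take the inner product of each term with $Aa_j=A_1e_j+A_1b_j+A_2a_j$. The first term contributes at least $-m$, by (3.17). The second contributes at least

$$\langle A_1e_j,f_j\rangle-\langle A_1e_j,e_j\rangle-2\eta_j(\|A_1b_j\|+m)\ge(m+3)-1-1=m+1.$$

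The third contributes at least $-\sum_{i>j}2^{-i}\ge-1$, by (3.19). Therefore $\langle Aa_j,a_k-a_j\rangle\ge0$, and $\{a_j\}$ is ascending.

The series $f=\sum_if_i$ converges in $H$. We have $a_{2j-1}\to p+f$ and $a_{2j}\to2p+f$, and these limits are distinct.

*Proof of (2).* We already know that $x_n\to x^*$ and $w_n\to x^*$ in $H$. In particular, $\{A_2y_n\}$ is bounded. Below, $M$ denotes constants independent of $n$. Put

$$\rho_n=\frac{\|x_{n+1}-x_n\|}{\alpha_n},\qquad\Lambda_0(v)=a(x^*,v)+\langle A_2x^*,v\rangle.$$

The linear functional $\Lambda_0$ is bounded on $V$. From (3.3) with $q=x^*$ and $\|x_{n+1}-x^*\|\le\|w_n-x^*\|$, we obtain

$$\begin{aligned}\min\{1,\mu\}\|w_n-x^*\|_V^2+\Lambda_0(w_n-x^*)&\le\langle Aw_n,w_n-x^*\rangle\\&\le\frac{\rho_n}2\big(\|x_n-x^*\|+\|x_{n+1}-x^*\|\big)+M\alpha_n.\end{aligned} \tag{3.20}$$

In particular,

$$\|w_n\|_V^2\le M(1+\rho_n). \tag{3.21}$$

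We next show that $\{\rho_n\}$ is bounded. By (3.16) and (i), we have $|\alpha_n-\alpha_{n-1}|\le(\gamma+o(1))\alpha_n^2$. The difference $\Delta_n=w_n-w_{n-1}$ satisfies

$$\begin{aligned}\Delta_n+\alpha_nA_1\Delta_n={}&(I-\alpha_nA_2)y_n-(I-\alpha_nA_2)y_{n-1}\\&-(\alpha_n-\alpha_{n-1})(A_1w_{n-1}+A_2y_{n-1}).\end{aligned}$$

Take the inner product with $\Delta_n$, and use (2.6) and $\|y_n-y_{n-1}\|\le\|x_n-x_{n-1}\|$. With $\theta_n^2=1-2\mu\alpha_n+\ell^2\alpha_n^2$, this gives

$$\frac12\|\Delta_n\|^2+\alpha_na(\Delta_n,\Delta_n)\le\frac{\theta_n^2}2\|x_n-x_{n-1}\|^2+M\alpha_n^2(1+\|w_{n-1}\|_V)\|\Delta_n\|_V.$$

Fix $0<\varepsilon<\min\{1,(\mu-\gamma)/4\}$. By Young's inequality and (3.21), the last term is at most

$$\varepsilon\alpha_n\|\Delta_n\|_V^2+M\alpha_n^3(1+\rho_{n-1}).$$

Now $\|\Delta_n\|_V^2=\|\Delta_n\|^2+a(\Delta_n,\Delta_n)$ and $\alpha_n\rho_n\le\|\Delta_n\|$. Hence, for large $n$,

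$$\begin{aligned}\rho_n^2&\le\frac{\theta_n^2}{1-2\varepsilon\alpha_n}\Big(\frac{\alpha_{n-1}}{\alpha_n}\Big)^2\rho_{n-1}^2+M\alpha_n(1+\rho_{n-1})\\&\le\big(1-(\mu-\gamma)\alpha_n\big)\rho_{n-1}^2+M\alpha_n(1+\rho_{n-1})\\&\le\Big(1-\frac{\mu-\gamma}2\alpha_n\Big)\rho_{n-1}^2+M\alpha_n.\end{aligned}$$

Thus $\{\rho_n\}$ is bounded.

By (3.21), $\{w_n\}$ is bounded in $V$. Since it converges to $x^*$ in $H$, it converges weakly to $x^*$ in $V$. Hence $\Lambda_0(w_n-x^*)\to0$. The right side of (3.20) also tends to zero, and so $\|w_n-x^*\|_V\to0$. ∎

**Example 3.6.** Let $H=L^2(0,1)$, let $A_1x=-x''+x'$ on $H^2\cap H_0^1$, and let $A_2x=x+1$. Then $A_1$ is sectorial and not symmetric, and $V=H_0^1$.

Put $\psi(t)=\min\{t,1-t\}$. Take $C=H$ and $Bx=-\max\{\psi-x,0\}$, and let $\Theta$, $\varphi$, $F$, and $R$ vanish. Then $\Omega=\{y:y\ge\psi\}$. The distribution

$$-\psi''+\psi'+\psi+1=2\delta_{1/2}+(\psi'+1)+\psi$$

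is nonnegative, so $x^*=\psi$ solves (3.15). Since $\psi\notin H^2$, there is no classical solution. Nevertheless, $x_n\to\psi$ in $L^2$ under (i) and (ii), and $w_n\to\psi$ in $H_0^1$ if (3.16) also holds.

In contrast, $A_1=d/dt$ on $H^1(\mathbb R)\subset L^2(\mathbb R)$ is not sectorial. For this operator, no parameters satisfying (i) and (ii) give even weak convergence for all constraints with $\Omega\cap D(A)\ne\emptyset$.

**Example 3.7.** For nonlinear operators, the condition of Theorem 3.4 can fail already in $\mathbb R^2$. Let $t_j$ alternate between $1$ and $2$, and put

$$a_j=(t_j,8^{-j}),\quad\zeta_j=(0,-8^j)\quad(j\ge1),\qquad a_0=(0,0),\quad\zeta_0=(-7,0).$$

For $1\le i<j$, we have $\langle\zeta_j-\zeta_i,a_j-a_i\rangle\ge6\ge\|a_j-a_i\|^2$. Also $\langle\zeta_j-\zeta_0,a_j-a_0\rangle=7t_j-1\ge\|a_j-a_0\|^2$. Thus the pairs $(a_j,\zeta_j-a_j)$, $j\ge0$, form a monotone set.

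Extend this set to a maximal monotone operator $A_1$ and take $A_2=I$. Then $\{a_j\}_{j\ge1}$ satisfies (3.8) with $q=a_0$, and it does not converge.

**Remark 3.8.** Theorems 3.2 and 3.4(b) show that every ascending sequence converges when $A_1$ is variational. For such operators, and in particular in the linear case, the staircase assumption in Theorem 3.4(a) is unnecessary. We do not know whether it can be removed for every nonlinear operator whose ascending sequences converge.
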